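# The Statistical Complexity of Reinforcement Learning without Resets: An Excitation Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the minimax regret of reinforcement learning from a single trajectory, for every model class with bounded rewards and bounded bias span. The characterization uses the *excitation cost* $\rho_N$, which is the value of a planning problem with known dynamics. For $m$ models, horizon $N$, and span $D$, the minimax regret is at least $\rho_N/3-4\sqrt{DN}$ and at most $\mathcal O\big((\rho_N+\sqrt{DN\ln N})\ln N\ln(mN)\big)$. No resets, mixing, or persistence of excitation are assumed. The factor $\ln N\ln(mN)$ is optimal in general up to $\ln\ln N$, and the result extends to infinite classes by covering. A companion quantity determines the time needed to identify the true model up to a factor $\ln m$. As an application, we show that the worst-case regret over $\Delta$-separated classes of diameter $D$ is $\Theta(Dm\ln(N)/\Delta)$ for long horizons. The previous upper bound was quadratic in both $m$ and $1/\Delta$.

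## 1 Introduction

A learner that controls a system without resets has to perform each experiment from the state in which the previous one ended. An informative state may be far away, and the route to it may itself be unknown. In episodic problems, the decision-estimation coefficient of Foster et al. (2021, 2023) bounds the regret of any given model class from above and below. Muehlebach, He, and Jordan (2025) point out that this framework does not directly cover non-episodic problems. For those, the available finite-horizon theory for general classes consists of sufficient conditions. This article gives a condition that is both necessary and sufficient.

Our starting point is the mechanism of Muehlebach et al. (2025). Every transition scores all candidate models, and an exponential-moment bound turns excitation into geometric decay of the Hedge weights of wrong models. Identification is thereby separated from control, and the number of models enters only logarithmically. Their excitation comes from an assumption on the system. We instead let the learner *plan* its excitation, using a pointwise median of the weighted models as a stand-in for the true dynamics. We then show that every learner has to pay the cost of such a plan.

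Three settings are treated: finite classes (S1), infinite classes (S2), and finite classes whose members can be told apart (S3). The contributions are as follows.

- For every finite class, the excitation cost determines the minimax regret up to logarithmic factors and an additive term of order $\sqrt{DN\ln N}$. An example shows that both logarithmic factors are needed.
- For infinite classes the lower bound is unchanged, and a covering number replaces $m$ in the upper bound.
- An *excitation time* characterizes identification from one trajectory up to a factor $\ln m$, which cannot be removed.
- For separated classes we determine the worst-case regret up to a constant.

The existing bounds for general non-episodic classes rely on the eluder dimension (X. Chen et al., 2022), on a generalized eluder coefficient (He et al., 2024), or on persistence of excitation (Muehlebach et al., 2025). None comes with a lower bound that holds for each class. Graves and Lai (1997) give matching bounds for controlled Markov chains, but under recurrence assumptions and as $N\to\infty$ with the class fixed. To our knowledge, Thm. 2.1 is the first two-sided finite-horizon bound for arbitrary classes without resets.

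Separated classes were studied by X. Chen et al. (2022) in the context of sim-to-real transfer. If any two models are $\delta$ apart in $\ell_1$ at some state-action pair, their learner has regret $\tilde{\mathcal O}(Dm^2/\delta^4)$. Mutti and Tamar (2024) ask whether the factor $m^2$ is necessary, and prove a lower bound linear in $m$ for an episodic version. They also ask which classes can be identified at a cost sublinear in $m$, and give three sufficient conditions. Mutti et al. (2025) treat that question for bandits. Thm. 2.3 answers both questions for communicating systems.

Several ingredients come from earlier work. Planning against a majority vote is the idea behind the extended teaching dimension in exact learning (Hegedüs, 1995). The use of a reference model and a Hellinger constraint follows Foster et al. (2023), and the use of a quantile follows F. Chen et al. (2024). The metric median is the one in Hsu and Sabato (2016), who build on Nemirovski and Yudin. The link between tempered likelihoods and Hellinger distance is classical (see Zhang, 2006). The step that removes resets is Lemma 3.3, which allows the reference model to stay frozen along an arbitrarily long trajectory.

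Sec. 2 states the problem and the results, Sec. 3 contains the main proofs, and Sec. 4 concludes. The appendix has the supporting lemmas and the examples.

## 2 Problem formulation and summary

The state and action spaces are standard Borel, and the reward $r(x,u)\in[0,1]$ is known. A model is a Markov kernel $P$, so that $x_{k+1}\sim P(\cdot\,|\,z_k)$ with $z_k=(x_k,u_k)$. We write $r_k=r(z_k)$. Policies may be randomized and may depend on the whole history, including $x_1$. The true model belongs to a known class $F$. The letters $c,C$ denote positive universal constants.

**Assumption 1** (Bellman equation). There is a $D\ge1$ such that each $P\in F$ has a gain $\gamma_P\in[0,1]$, a measurable function $V_P$ with values in $[0,D]$, and a feedback policy $\mu_P$ satisfying
$$\gamma_P+V_P(x)\ \ge\ r(x,u)+\int V_P\,\mathrm dP(\cdot\,|\,x,u)$$
for all $(x,u)$, with equality at $u=\mu_P(x)$.

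The assumption holds for finite systems of diameter at most $D$ (Bartlett and Tewari, 2009; Jaksch et al., 2010). It implies that $N\gamma_P$ is within $D$ of the optimal $N$-step value. We define the deficit and the minimax regret by
$$Y_P(k)=\sum_{j=1}^k(\gamma_P-r_j),\qquad \mathrm{Reg}_N(F)=\inf_\pi\ \sup_{x_1,\ P\in F}\ \mathrm E_P^\pi[Y_P(N)].$$

For two kernels let $h_z(P,Q)=1-\int\sqrt{\mathrm dP(\cdot|z)\,\mathrm dQ(\cdot|z)}$ be the squared Hellinger distance at $z$. Its square root is a metric, and total variation is at most $\sqrt{2h}$. Given a reference kernel $Q$, which need not belong to $F$, set $\kappa=1/128$ and
$$I_P(k)=\sum_{j=1}^k h_{z_j}(P,Q),\qquad Z_P=\max\{Y_P(k):\ 0\le k\le n,\ I_P(k)\le\kappa\}.$$
Thus $Z_P$ is the largest deficit that $P$ records before the trajectory has excited the difference between $P$ and $Q$.

**Definition.** The *excitation cost* $\rho_n(F)$ is the infimum of all $R\ge0$ with the following property. For every kernel $Q$ there is an $n$-step policy $\pi_Q$ such that
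$$\Pr\nolimits_Q^{\pi_Q}(Z_P>R)\le 1/2\qquad\text{for all } x_1 \text{ and all } P\in F. \tag{1}$$
The *excitation time* $T(F)$ is the least $n$ with the following property. For every $Q$ there is a policy such that, for every $x_1$, all but at most one $P\in F$ satisfy $\Pr_Q(I_P(n)>\kappa)\ge1/4$.

Neither definition involves learning. The trajectory is generated by the known kernel $Q$, and a candidate enters only through the number $\gamma_P$ and the function $z\mapsto h_z(P,Q)$.

Now let $F=\{P_1,\dots,P_m\}$, with gains $\gamma_i$ and densities $p_i$ with respect to $\sum_iP_i$. Let $w$ be a probability vector on a subset $S$ of the models. The *$w$-median* is the following kernel. At each $z$, it equals the $P_i(\cdot|z)$, $i\in S$, that is the center of the smallest closed Hellinger ball of $w$-mass at least $1/2$. Ties go to the lowest index. Only finitely many medians arise, so choosing $\pi_Q$ raises no measurability issue.

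> **Algorithm 1** (inputs $F,n,R,\beta$)
>
> Maintain the weights $W_i=\prod_j p_i(x_{j+1}|z_j)^{1/4}$, where the product is over all past transitions.
>
> **Run$(\gamma,t)$.** Let $S=\{i:\gamma_i\ge\gamma\}$, let $w\propto W$ on $S$, and let $Q$ be the $w$-median. Start $\pi_Q$ from the current state. Stop as soon as the sum of $\gamma-r_k$ over the run exceeds $R$; the run is then *lost*. If this does not happen within $t$ steps, stop; the run is then *completed*.
>
> **Search stages.** Set $[a,b]=[0,1]$. While $b-a>8R/n$, put $\gamma=(a+b)/2$ and $t=\lceil 8R/(b-a)\rceil$, and repeat:
> 1. If $\sum_{i:\gamma_i\ge\gamma}W_i<(\beta/m)\sum_iW_i$, set $b\leftarrow\gamma$ and end the stage.
> 2. Call Run$(\gamma,t)$. If it is completed, set $a\leftarrow a+(b-a)/4$ and end the stage.
>
> **Final stage.** Repeat Run$(a,n)$. Act arbitrarily if $S$ has zero weight.

**Theorem 2.1 (S1).** Let $F$ consist of $m$ models and satisfy Ass. 1. For all $N\ge2$ and $1\le n\le N$,
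$$\tfrac13\rho_N(F)-4\sqrt{DN}\ \le\ \mathrm{Reg}_N(F)\ \le\ C\Big(\frac Nn+\ln(en)\ln(mN)\Big)\Big(\rho_n(F)+\sqrt{Dn\ln N}\Big).$$
Alg. 1 attains the upper bound with $R=\rho_n(F)+D+3\sqrt{Dn\ln N}$ and $\beta=N^{-3}$.

For a general class, let $m(\epsilon)$ be the least size of a subset $F'\subseteq F$ such that every $P\in F$ has a $P'\in F'$ with $\sup_z\chi^2(P(\cdot|z)\,\|\,P'(\cdot|z))\le\epsilon^2$.

**Theorem 2.2 (S2).** For any $F$ that satisfies Ass. 1, the lower bound of Thm. 2.1 holds. Moreover, for all $\epsilon>0$, $N\ge2$, and $1\le n\le N$,
$$\mathrm{Reg}_N(F)\le C\Big(\frac Nn+\ln(en)\big(\ln(Nm(\epsilon))+N\epsilon^2\big)\Big)\Big(\rho_n(F)+\sqrt{Dn\ln N}+nD\epsilon\Big).$$

Let $T_{\rm id}(F,\beta)$ be the least number of transitions after which some learner names the true model with probability at least $1-\beta$, from every initial state. Call $F$ *$\Delta$-separated* if $\max_zh_z(P,P')\ge\Delta$ for all distinct $P,P'\in F$. An $\ell_1$ separation of $\delta$ gives $\Delta=\delta^2/8$.

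**Theorem 2.3 (S3).**

(i) For every class of $m\ge2$ models and every $\beta\le1/8$,
$$T(F)\le T_{\rm id}(F,\beta)\le C\,T(F)\ln(m/\beta).$$

(ii) If $F$ is a $\Delta$-separated class of $m\ge2$ finite systems of diameter at most $D$, then $T(F)\le CDm/\Delta$ and $\mathrm{Reg}_N(F)\le CDm\ln(mN)/\Delta$.

(iii) For all $m\ge2$, $D\ge20$, $\Delta\le1/100$, and $N\ge(Dm/\Delta)^8$, some such class has $\mathrm{Reg}_N(F)\ge cDm\ln(N)/\Delta$.

With $n=N$, the two sides of Thm. 2.1 differ by the factor $\ln N\ln(mN)$ and by an additive noise term. The next result shows that this factor is essentially optimal.

**Proposition 2.4.** For all large $N$ there is a class with $D=1$ and $m\le N^4$ such that
$$\mathrm{Reg}_N(F)\ \ge\ c\,\frac{\ln^2N}{\ln\ln N}\Big(\rho_N(F)+\sqrt{N\ln N}\Big).$$

A smaller $n$ is preferable when $\rho_n$ grows with $n$. To illustrate, suppose $d\ge1$ bounds $\sum_k h_{z_k}(P_k,P)$ for all sequences of at most $N$ points $z_k$ and models $P,P_k\in F$ that satisfy $\sum_{j<k}h_{z_j}(P_k,P)\le1$ for each $k$. This is the quantity that eluder arguments control (Russo and Van Roy, 2013).

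**Proposition 2.5.** For a finite class that satisfies Ass. 1, $\rho_n(F)\le C\sqrt{Ddn}$ for all $n\le N$. Hence
$$\mathrm{Reg}_N(F)\le C\sqrt{D(d+\ln N)\,N\ln N\ln(mN)}.$$

The bound of X. Chen et al. (2022) is linear in $D$, although their eluder dimension is defined differently and can be smaller than $d$.

For dynamics $x_{k+1}=f(x_k,u_k)+\mathcal N(0,\sigma^2I)$, the number $m(\epsilon)$ is a sup-norm covering number at width $\sigma\sqrt{\ln(1+\epsilon^2)}$. For a Lipschitz parametrization by a bounded subset of $\mathbb R^p$, the choice $\epsilon=1/N$ in Thm. 2.2 therefore replaces $\ln m$ by $\mathcal O(p\ln N)$.

## 3 Summary of the analysis

### 3.1 Finite model set-up

We use two lemmas that are proved in App. A. The first treats $V_P$ as a storage function and takes the place of a mixing assumption.

**Lemma 3.1.** Let $P$ satisfy Ass. 1. For every policy and all $\eta,s>0$,
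$$\Pr\nolimits_P\big(\exists k:\ -Y_P(k)\ge D+\eta Dk+s/\eta\big)\le e^{-s}.$$
Under the policy $\mu_P$ the same bound holds for $+Y_P(k)$. For every policy and every stopping time $\tau\le n$,
$$\mathrm E_P\Big[\max_{0\le k\le n}-Y_P(k)\Big]\le D+2\sqrt{Dn},\qquad \mathrm E_P[Y_P(\tau)]\le \mathrm E_P[Y_P(n)]+D.$$

The second says that $P$ and $Q$ are nearly interchangeable until their difference has been excited.

**Lemma 3.2.** Fix a policy, an initial state, kernels $P,Q$, and a stopping time $\tau\le n$. Let $\varphi\in[0,1]$ be a function of the history up to $x_{\tau+1}$ that vanishes when $I_P(\tau)>\kappa$. Then $|\mathrm E_P\varphi-\mathrm E_Q\varphi|\le1/8$.

**Proof of the lower bound in Thm. 2.1 and 2.2.** If $D>N$, the bound follows from $\rho_N\le N$ and $\mathrm{Reg}_N\ge-N$. Otherwise, let $\pi$ have worst-case regret $B$, and put $R=3(B+2D+2\sqrt{DN})$. This is positive because $B\ge-D$.

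Fix $P$ and $x_1$. Let $\tau$ be the first $k$ with $Y_P(k)>R$, or $N$ if there is none. Lemma 3.1 gives
$$R\,\Pr\nolimits_P(Y_P(\tau)>R)\le \mathrm E_P[Y_P(\tau)]+\mathrm E_P\Big[\max_k-Y_P(k)\Big]\le R/3 .$$
Since $I_P$ is nondecreasing, $\{Z_P>R\}=\{Y_P(\tau)>R,\ I_P(\tau)\le\kappa\}$. By Lemma 3.2, $\Pr_Q^\pi(Z_P>R)\le1/3+1/8<1/2$ for every $Q$. Hence $\rho_N\le R\le3B+12\sqrt{DN}$. $\square$

For the upper bound, let $P_*\in F$ be the true model. A run excites the differences between the candidates and $Q$, whereas the weights respond to their differences from $P_*$. The median connects the two. We write $I_i=I_{P_i}$ and $I_*=I_{P_*}$.

**Lemma 3.3.** Let $Q$ be the $w$-median. For any points $z_1,\dots,z_\tau$, put $J_i=\sum_kh_{z_k}(P_i,P_*)$ and $G=\sum_iw_i\min\{J_i,1\}$. Then
$$\min\{I_*(\tau),1\}\le18\,G,\qquad\sum_iw_i\min\{I_i(\tau),1\}\le38\,G .$$
In particular,
$$\mathbf 1\{I_*(\tau)>\kappa\}+\sum_iw_i\mathbf 1\{I_i(\tau)>\kappa\}\le56\,G/\kappa. \tag{2}$$

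**Proof.** Fix $z$ and let $\ell=\sqrt{h_z(Q,P_*)}$. Suppose that the set $A$ of models at distance less than $\ell/3$ from $P_*(\cdot|z)$ has mass greater than $1/2$. A ball of radius less than $2\ell/3$ around any member of $A$ contains $A$. The ball that defines $Q(\cdot|z)$ therefore has radius less than $2\ell/3$. It has mass at least $1/2$, so it meets $A$, and the triangle inequality gives $\ell<\ell$, a contradiction. Hence at each $z$, the models with $h_z(P_i,P_*)\ge h_z(Q,P_*)/9$ have mass at least $1/2$.

For the first claim we may assume $I_*(\tau)>0$. Let $f_i\in[0,1]$ be the fraction of $I_*(\tau)$ that comes from points at which model $i$ satisfies the last inequality. Then $\sum_iw_if_i\ge1/2$ and $J_i\ge f_iI_*(\tau)/9$. Thus $\min\{J_i,1\}\ge f_i\min\{I_*(\tau),1\}/9$, and averaging gives the first claim. The second follows from $I_i\le2J_i+2I_*$. $\square$

The lemma fails for the posterior mean. Models of very small weight can move the mean slightly at every step, and these errors add up over a long run.

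Put $\lambda_i=W_i/W_*$. Each $\lambda_i$ is a nonnegative supermartingale under $P_*$, and $\lambda_*=1$. Let $c_0=2^{-18}$.

**Proposition 3.4.** Consider a run with $t\le n$ and $R>\rho_n(F)$. Let $\xi$ be the factor by which the run multiplies $\sum_{i\in S}\lambda_i$. Conditionally on the past,
$$\mathrm E[\xi]\le1-\mathrm E[G]/4, \tag{3}$$
$$\mathrm E\big[\sqrt\xi\ 2^{-\mathbf 1\{\text{completed}\}}\big]\le e^{-c_0}. \tag{4}$$
Inequality (3) holds for any policy and any bounded stopping rule.

**Proof.** Let $\xi_i$ be the factor for $\lambda_i$, so that $\xi=\sum_iw_i\xi_i$. One transition multiplies $\xi_i^2$ by $\sqrt{p_i/p_*}$, whose conditional mean is $1-h_z(P_i,P_*)\le e^{-h_z(P_i,P_*)}$. Optional stopping gives $\mathrm E[\xi_i^2e^{J_i}]\le1$. We also have
$$\xi_i\le\tfrac12\big(\xi_i^2e^{J_i}+e^{-J_i}\big),\qquad e^{-J}\le1-\tfrac12\min\{J,1\}.$$
Taking expectations and averaging over $i$ proves (3).

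Let $\tau$ be the length of the run, and put
$$\varphi=\mathbf 1\{\text{lost},\ I_*(\tau)\le\kappa\}\sum_iw_i\mathbf 1\{I_i(\tau)\le\kappa\}.$$
Every $i\in S$ has $\gamma_i\ge\gamma$, so a lost run with $I_i(\tau)\le\kappa$ has $Z_{P_i}>R$. By (1), $\mathrm E_Q\varphi\le1/2$. By Lemma 3.2, $\mathrm E\varphi\le5/8$ under $P_*$. On every path, (2) gives $1\le\mathbf 1\{\text{completed}\}+\varphi+56G/\kappa$. Therefore
$$\Pr(\text{completed})+56\,\mathrm E[G]/\kappa\ge3/8 .$$
By the arithmetic-geometric mean inequality and (3), the left side of (4) is at most
$$\tfrac12\Big(\mathrm E[\xi]+1-\tfrac34\Pr(\text{completed})\Big)\le1-\tfrac18\mathrm E[G]-\tfrac38\Pr(\text{completed})\le1-\frac{\kappa}{448}\cdot\frac38\le e^{-c_0}.\qquad\square$$

**Proof of the upper bound in Thm. 2.1.** The bound is trivial if $D>n$, so assume $D\le n$. Then $R\le\rho_n+C\sqrt{Dn\ln N}$. Each search stage multiplies $b-a$ by at most $3/4$, so there are at most $4\ln(en)$ stages in total.

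Within a stage the set $S$ is fixed. Let $\Phi_j$ be the value of $\sum_{i\in S}\lambda_i$ after $j$ runs of the stage, and let $\nu_j$ be the number of these runs that were completed. By (4),
$$\Psi_j=\sqrt{\Phi_j}\ e^{c_0j}\,2^{-\nu_j}$$
is a supermartingale. Consider the following events, each restricted to the first $N$ steps.

- **(E1)** $\sum_{i=1}^m\lambda_i\le m/\beta$ at all times.
- **(E2)** In each stage, $\Psi_j\le\Psi_0/\beta$ for all $j$.
- **(E3)** The sum of $r_k-\gamma_*$ over any interval of at most $n$ steps is at most $R$.

By Ville's inequality, (E1) or (E2) fails with probability at most $(1+4\ln(en))\beta\le5N\beta$. For (E3), apply Lemma 3.1 at each starting time, with $s=2\ln N$ and $\eta=\sqrt{s/(Dn)}$. It fails with probability at most $1/N$. Failures thus contribute $\mathcal O(1)$ to the regret, and we assume from now on that all three events hold.

*The interval $[a,b]$ always contains $\gamma_*$.* If step 1 ends a stage, (E1) gives $\sum_{i\in S}\lambda_i<1$. So the true model is not in $S$, and $\gamma_*<\gamma$. If step 2 ends a stage, the run has earned at least $t\gamma-R$, and by (E3) at most $t\gamma_*+R$. Hence $\gamma_*\ge\gamma-2R/t\ge a+(b-a)/4$.

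*Each run costs at most $10R$.* The deficit of a run, even one cut off at time $N$, is at most $R+1+t(\gamma_*-\gamma)_+$. In a search stage the last term is at most $t(b-a)/2\le4R+1$. In the final stage it is at most $n(b-a)\le8R$.

*There are few runs.* Suppose that run $j+1$ of a stage is started. Then $\Phi_j\ge\beta/m$. In a search stage this holds because step 1 did not end the stage, and in the final stage because $S$ contains the true model. Also $\Phi_0\le m/\beta$. Hence (E2) gives
$$c_0\,j\le\nu_j\ln2+\ln(m/\beta^2).$$
Here $\nu_j=0$ in a search stage, and $\nu_j\le N/n$ in the final stage.

Summing over stages, on (E1)–(E3) we obtain
$$Y_{P_*}(N)\le CR\,\big(N/n+\ln(en)\ln(m/\beta)\big), \tag{5}$$
which proves the theorem. $\square$

### 3.2 Infinite cardinality

**Proof of the upper bound in Thm. 2.2.** Again assume $D\le n$. Run Alg. 1 on a cover $F'$ of size $m(\epsilon)$, with
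$$R=\rho_n(F)+D+3\sqrt{Dn\ln N}+nD\epsilon,\qquad\beta=N^{-3}e^{-N\epsilon^2}.$$
Note that $\rho_n(F')\le\rho_n(F)$. Let $P$ be the true model and $P_*\in F'$ its representative. Define (E1)–(E3) in terms of $P_*$. Inequality (5) is a pathwise consequence of these events, so it suffices to bound their probability under $P$.

The likelihood ratio of $P$ to $P_*$ over $N$ steps has second moment at most $(1+\epsilon^2)^N$ under $P_*$. By the Cauchy–Schwarz inequality, (E1) or (E2) fails under $P$ with probability at most $(5N\beta e^{N\epsilon^2})^{1/2}=\sqrt5/N$.

At each $z$ the two kernels differ by at most $\epsilon$ in total variation. Hence
$$r(x,u)+\int V_{P_*}\,\mathrm dP(\cdot\,|\,x,u)\le\gamma_*+D\epsilon+V_{P_*}(x).$$
Averaging along $\mu_P$ gives $\gamma_P\le\gamma_*+D\epsilon$. Lemma 3.1, applied to $P$, now shows that (E3) fails with probability at most $1/N$. Finally, $Y_P(N)\le Y_{P_*}(N)+ND\epsilon$, and (5) gives the claim. $\square$

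### 3.3 Identifiable models

**Proof of Thm. 2.3(i).** For the lower bound, take a learner that errs with probability at most $1/8$ after $n$ transitions, and run it under $Q$. At most one model is named with probability greater than $1/2$. For any other $P$, Lemma 3.2 gives
$$\Pr\nolimits_Q(P\text{ is not named},\ I_P(n)\le\kappa)\le1/4 .$$
Hence $\Pr_Q(I_P(n)>\kappa)\ge1/4$, and $T(F)\le n$.

For the upper bound, use runs of fixed length $n=T(F)$. In each run let $w\propto W$ on all of $F$, let $Q$ be the $w$-median, and apply the policy from the definition of $T(F)$. We claim that
$$56\,\mathrm E[G]/\kappa\ge(1-w_*)/8. \tag{6}$$
If $\Pr_Q(I_*(n)>\kappa)\ge1/4$, then Lemma 3.2 gives probability at least $1/8$ to this event under $P_*$, and (2) yields (6).

Otherwise the true model is the one exception in the definition, and every other model is excited with $Q$-probability at least $1/4$. We may assume $w_*<1$. Put $w_i'=w_i/(1-w_*)$ and
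$$\varphi=\mathbf 1\{I_*(n)\le\kappa\}\sum_{i\ne*}w_i'\mathbf 1\{I_i(n)\le\kappa\}.$$
Then $\mathrm E_Q\varphi\le3/4$, so $\mathrm E\varphi\le7/8$ under $P_*$. It follows that
$$\Pr(I_*(n)>\kappa)+\sum_{i\ne*}w_i'\Pr(I_i(n)>\kappa)\ge1/8 .$$
Multiplying by $1-w_*$ and using (2) gives (6).

By (3), (6), and $\lambda_*=1$, each run multiplies $\sum_{i\ne*}\lambda_i$ by a factor whose conditional mean is at most $1-\kappa/1792\le e^{-c_0}$. The model of largest weight can be wrong only if this sum is at least one. After $j$ runs that has probability at most $me^{-c_0j}$. $\square$

The factor $\ln m$ is needed. Index the models by binary strings of length $\log_2m$, and let each action return one parity of the string as the next state. A uniformly random action separates any two models with probability $1/2$. When it does, at least one of the two has $h_z(P,Q)>\kappa$. So $T(F)=1$, whereas identification requires at least $\log_2m-1$ binary answers.

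**Proof of Thm. 2.3(ii).** Fix $Q$. By the triangle inequality, all but at most one $P\in F$ have a point $z_P$ with $h_{z_P}(P,Q)\ge\Delta/4$. Put $k=\lfloor4\kappa/\Delta\rfloor+1$, so that $k$ visits to $z_P$ give $I_P>\kappa$.

Treat these models in turn. For $\lceil2k(D+1)\rceil$ steps, apply the policy that returns to $z_P$ fastest *if $P$ is true*. Under $P$, Markov's inequality shows that this segment makes $k$ visits with probability at least $1/2$. By Lemma 3.2, the segment yields $I_P>\kappa$ with probability at least $3/8$ under $Q$. Hence $T(F)\le CDm/\Delta$.

For the regret bound, identify the model with $\beta=1/(8N)$ and then apply its policy $\mu_P$. The regret is at most $T_{\rm id}(F,\beta)+D+1$. $\square$

Part (iii) is proved in App. B.

## 4 Conclusion

The regret of learning without resets is determined, up to logarithmic factors and a noise term, by the cost of exciting the candidates in one known reference system. Exponential weights combined with a pointwise median turn any such excitation plan into a learner.

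The result has limitations. The lower bound is uninformative below $\sqrt{DN}$, and the regret is taken in the worst case over initial states. Rewards and bias span are bounded, so unstable systems with quadratic costs are not covered. The excitation cost is a multi-step planning problem, whereas the decision-estimation coefficient is a one-round game, and we make no claim of computational efficiency.

## A Details of Sec. 3.1

**Proof of Lemma 3.1.** We drop the index $P$. Let $v=1+\eta V(x_k)$, so that $0\le1-1/v\le\eta D$. By Ass. 1 and $|\gamma-r_k|\le1$,
$$\mathrm E[1+\eta V(x_{k+1})\,|\,z_k]\le v+\eta(\gamma-r_k)\le v\,e^{\eta(\gamma-r_k)/v}\le v\,e^{\eta(\gamma-r_k)+\eta^2D}.$$
Hence $(1+\eta V(x_{k+1}))\exp(-\eta Y(k)-\eta^2Dk)$ is a nonnegative supermartingale whose initial value is at most $e^{\eta D}$. Ville's inequality gives the tail bound. Under $\mu_P$ the Bellman relation is an equality, so the same argument applies with $D-V$ and $-Y$ in place of $V$ and $Y$.

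Integrating the tail bound over $s$, with $\eta=1/\sqrt{Dn}$, bounds the expected maximum. The last claim follows by optional stopping for the supermartingale $V(x_{k+1})-Y(k)$. $\square$

**Proof of Lemma 3.2.** Define a hybrid law that draws transition $k$ from $P$ if $I_P(k)\le\kappa$, and from $Q$ otherwise. This is well defined because $I_P(k)$ is known once $z_k$ is. The function $\varphi$ has the same mean under $P$ and under the hybrid.

Given a history, let $\sigma\ge0$ be $\kappa$ minus the sum of $h$ over the transitions drawn from $P$ so far. We show by backward induction that the laws of the remaining trajectory under the hybrid and under $Q$ have Hellinger affinity at least $1-\sigma$. Action draws and $Q$-transitions are common to both laws and leave $\sigma$ unchanged. A $P$-transition has $h\le\sigma$, and gives affinity at least $(1-h)(1-\sigma+h)\ge1-\sigma$.

The full laws therefore have affinity at least $1-\kappa$. Their total variation distance is at most $\sqrt{2\kappa}=1/8$. $\square$

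## B Details of Sec. 3.3

**Proof of Thm. 2.3(iii).** We extend the two-state construction of Jaksch et al. (2010). Put $q=5/D\le1/4$. The models are $\theta=0,\dots,m-1$, and the states are $y_0$, $y_1$, *high*, and *remote*. The system starts at $y_0$.

At $y_0$ and $y_1$ the following actions are available. Each leads to $y_0$ unless stated otherwise.

- *Rest* has reward $1/2$.
- *Arm* $i\in\{1,\dots,m-1\}$ has reward $0$. It leads to *high* with probability $q(1+\Delta)$ if $\theta=i$, and with probability $q(1-\Delta)$ otherwise.
- *Travel* has reward $0$ and leads to *remote* with probability $q$.

At *high* the reward is $1$, and the system moves to $y_0$ with probability $q$ and stays otherwise. At *remote* the reward is $1/2$. There, action $i$ leads to $y_1$ with probability $1/2+2\sqrt\Delta\,\mathbf 1\{\theta=i\}$ and to $y_0$ otherwise, and the two remaining actions use a fair coin. The class is $\Delta$-separated at *remote*, and each model has diameter at most $3/q+2\le D$.

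Call the difference between the two sides of the Bellman inequality the *slack*. In model $0$ the gain is $1/2$, and $V=1/(2q)$ at *high* and $0$ elsewhere. Each arm then has slack $\Delta/2$, and travel has slack $1/2$. In model $i\ge1$ the gain is $(1+\Delta)/(2+\Delta)$, and rest has slack at least $\Delta/5$.

Fix a policy, and let $B$ be its worst-case regret plus $D$. In each model the expected total slack is at most $B$. In model $0$, the expected numbers of arm pulls, steps at *high*, travel steps, and steps at *remote* are therefore at most $2B/\Delta$, $2B/\Delta$, $2B$, and $2qB$. Let $A$ be the event that the policy rests at least $N/2$ times. Markov's inequality gives, for all $i\ge1$,
$$\Pr\nolimits_0(A^c)+\Pr\nolimits_i(A)\le20B/(\Delta N).$$

Bernoulli laws satisfy $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. So a pull of arm $i$ contributes at most $8q\Delta^2$ to $\mathrm{KL}(\Pr_0\|\Pr_i)$, and action $i$ at *remote* contributes at most $20\Delta$. By the chain rule, $\sum_{i\ge1}\mathrm{KL}(\Pr_0\|\Pr_i)\le56q\Delta B$.

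The Bretagnolle–Huber inequality states that $\Pr_0(A^c)+\Pr_i(A)\ge\frac12e^{-\mathrm{KL}(\Pr_0\|\Pr_i)}$ (Lattimore and Szepesvári, 2020, Ch. 14). Applied to the $i$ with the smallest divergence, it yields
$$\frac{56q\Delta B}{m-1}\ge\ln\frac{\Delta N}{40B}.$$
If $B\le\sqrt N$, the right side is at least $\frac14\ln N$, so $B\ge(m-1)D\ln(N)/(1120\Delta)$. If $B>\sqrt N=N^{1/8}N^{3/8}$, then $B\ge Dm\ln(N)/\Delta$. In both cases $B\ge2D$, so the regret is at least $B/2$. $\square$

## C Details of Sec. 2

### C.1 Proof of Prop. 2.4

Put $R=\lceil N^{2/3}\rceil$, $K=\lceil\ln^2N\rceil$, $J=\lfloor\ln N/(4\ln K)\rfloor$, $M=N^3$, and $d_j=RK^j$. For large $N$ we have $d_{J+1}\le N$. There is a null model, and one model for each pair $(j,i)$ with $1\le j\le J$ and $1\le i\le M$.

*The system.* The home state has reward $1/2$. There the learner can stay, try a door $(j,i)$, or enter a corridor. Door $(j,i)$ has no effect unless $(j,i)$ is the true model. In that case it leads to a state with reward $1/2+2K^{-j}$, from which the system returns home.

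The corridor has positions $1,\dots,d_J+1$. At each position the learner either moves forward or returns home, and at the last position it must return. The first $R$ positions have reward $0$ and the others have reward $1/2$. Moving forward from position $d_j$ is called *passing station $j$*. The next state, and only that state, then displays a label in $\{0,1\}^M$. The label is uniform, except that in model $(j,i)$ it is conditioned on bit $i$ being $1$.

The gain is $1/2+K^{-j}$ in model $(j,i)$ and $1/2$ in the null model. Ass. 1 holds with $D=1$: take $V=0$ at home and $V(x)=r(x)-\gamma$ elsewhere, and add $\gamma$ to $V$.

*The excitation cost is at most $2R$.* Given $Q$, let $j_0$ be the first station at which some model $(j_0,i_0)$ has $h(P,Q)\le\kappa$. The plan is to go home, walk past station $j_0$, return home, and use door $(j_0,i_0)$ from then on. If there is no such station, the plan walks past station $J$ and then stays at home. Consider this plan under each model $P$.

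- A model $(j,i)$ with $j<j_0$, or any model $(j,i)$ if $j_0$ does not exist, reaches $I_P>\kappa$ by station $j$.
- At station $j_0$, every model other than $(j_0,i_0)$ has squared distance at least $1-1/\sqrt2>4\kappa$ from that model. It therefore reaches $I_P>\kappa$ by station $j_0$.
- The remaining model is $(j_0,i_0)$, or the null model if $j_0$ does not exist. The plan is optimal for it after the walk.

In all cases $Z_P\le R/2+R+\mathcal O(1)\le2R$ almost surely under $P$, because $d_jK^{-j}=R$. Lemma 3.2 gives $\Pr_Q(Z_P>2R)\le1/8$. Hence $\rho_N+\sqrt{N\ln N}\le3R$.

*The regret is large.* Start at home, and consider a policy whose worst-case regret is at most $RK/20$. For any other policy the claim already holds. In model $(j,i)$ the deficit is always at least $-1$. It is at least $RK-1$ if the correct door is not tried within the first $d_{j+1}$ steps. So that door is tried by then with probability at least $0.9$.

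Let $n_j$ count the passes of station $j$ within the first $d_{j+1}$ steps, and put $k=\lfloor\log_2N\rfloor$. Draw the labels of station $j$ in advance. Until door $(j,i)$ is tried, the likelihood ratio of model $(j,i)$ to the null model after $l$ passes is
$$L_{i,l}=2^l\,\mathbf 1\{\text{the first } l\text{ labels have bit }i\text{ equal to }1\}.$$
The door is first tried either after at most $k$ passes or after pass $k+1$. Therefore
$$0.9\le2^k\Pr\nolimits_0(\text{door }(j,i)\text{ is tried})+\mathrm E_0\big[L_{i,k}\mathbf 1\{n_j>k\}\big].$$
Now average over $i$. At most $N$ doors are tried, so the first term averages to at most $1/N$. The $L_{i,k}$ are independent with mean $1$ and variance at most $N$. The second term thus averages to at most $\Pr_0(n_j>k)+\sqrt{N/M}$. Hence $\Pr_0(n_j>k)\ge1/2$.

The passes counted by $n_j$ occur at times in $(d_j,d_{j+1}]$, and these intervals are disjoint. Between two passes of the same station, the learner crosses the first $R$ positions again, which costs $R/2$ in the null model. The null regret is therefore at least $JkR/4\ge cR\ln^2N/\ln\ln N$. $\square$

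### C.2 Proof of Prop. 2.5

Fix $Q$ and $\eta>0$. The plan proceeds in phases. At the start of a phase, choose a model $P'$ of largest gain among those with $I_{P'}\le\kappa$, and apply $\mu_{P'}$. If there is none, act arbitrarily. End the phase after its $k$th step if either of the following holds:

- the sum of $h_z(P',Q)$ over the phase exceeds $\kappa$;
- the deficit of $P'$ over the phase is at least $D+\eta Dk+1/\eta$.

Call the phase a *false alarm* if only the second condition holds. By Lemmas 3.1 and 3.2, a false alarm has conditional $Q$-probability at most $e^{-1}+1/8<1/2$.

Fix $P\in F$ and consider the phases that start while $I_P\le\kappa$. In each of them $\gamma_{P'}\ge\gamma_P$. Throughout all of these phases except the last, $I_P\le\kappa$. Before each of their steps, the current model has $I_{P'}\le2\kappa$, so its accumulated squared distance from $P$ is at most $6\kappa\le1$. By the definition of $d$, the sum of $h_z(P',Q)$ over these phases is at most $2d+2\kappa$.

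Including the last phase, at most $K=2d/\kappa+3$ of the phases considered are therefore not false alarms. The expected number of phases considered is thus at most $2K$. With probability at least $1/2$ there are at most $4K$, and then
$$Z_P\le\eta Dn+4K(D+1+1/\eta).$$
The choice $\eta=\sqrt{d/(Dn)}$ gives $\rho_n\le C(\sqrt{Ddn}+Dd)$. Since also $\rho_n\le n$, we obtain $\rho_n\le C\sqrt{Ddn}$.

For the regret, put $\Lambda=\ln(eN)\ln(mN)$. The bound is trivial if $\Lambda>N$. Otherwise it follows from Thm. 2.1 with $n=\lceil N/\Lambda\rceil$. $\square$
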